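# Exact Quadratic Programming for Image Labeling: Strongly Polynomial Algorithms and a Dichotomy for the Smoothing Path

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quadratic image labeling minimizes a data cost plus a weighted smoothness energy, with a probability simplex at each of $n$ pixels. For $K$ labels and non-negative edge weights, we show that its optimality conditions conceal a Markov chain. As a result there is a path of optimal solutions along which no label ever leaves a pixel as the smoothing weight grows. The path has at most $(n-1)(K-1)$ breakpoints, and all of it can be computed exactly in $O(n^3K^3)$ arithmetic operations. Among non-degenerate quadratic penalties on label differences, this behavior holds exactly for those given by effective resistances. Every other such penalty has instances with exponentially many breakpoints. For every fixed rational penalty, however, the problem with rational data and a single smoothing weight can be solved exactly in strongly polynomial time.

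***Index Terms*—** quadratic programming, image labeling, Markov random field, regularization path, strongly polynomial algorithm

## 1. INTRODUCTION

The labeling quadratic program (QP)

$$\min_X\ \frac{\eta}{2}\operatorname{tr}(X^\top LXM)+\langle D,X\rangle\quad s.t.\quad X\ge 0,\ \ X\mathbf 1=\mathbf 1 \tag{1}$$

assigns to each of $n$ pixels a distribution over $K\ge2$ labels, stored as a row of $X\in\mathbb R^{n\times K}$. The costs $D$ are arbitrary, and $\eta>0$ is the smoothing weight. The matrix $L$ is the Laplacian of a graph with weights $w_{rs}\ge0$. We assume that the graph is connected, since components can be treated separately. The *penalty* $M$ is a symmetric positive semidefinite $K\times K$ matrix whose kernel is spanned by $\mathbf 1$.

Brand and Chen [1, Eq. (7)] segment images with the Potts penalty $M=I-\mathbf 1\mathbf 1^\top/K$. They fix $\eta$ and iterate a two-step multiplicative update, which they obtain by splitting the Karush-Kuhn-Tucker (KKT) conditions into non-negative parts. We ask how much this sign structure is worth. Can Eq. (1) be solved exactly, in a number of steps that does not depend on the weights and costs? Can it be solved for all $\eta$ at once?

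Put $Y=\eta X$. The KKT conditions are

$$Y,\Lambda\ge0,\qquad Y\circ\Lambda=0,\qquad Y\mathbf 1=\eta\mathbf 1, \tag{2}$$

where $\circ$ is the elementwise product, together with $LYM+D-\Lambda=\lambda\mathbf 1^\top$ for some $\lambda\in\mathbb R^n$. Let $B$ be the pseudoinverse of $M$, so that $MB=I-\mathbf 1\mathbf 1^\top/K$. Right multiplication by $B$ annihilates exactly the constant rows, and $LY\mathbf 1=0$. The last condition is therefore equivalent to

$$LY+(D-\Lambda)B=0. \tag{3}$$

Call $M$ *resistive* if $B_{kl}\le0$ for all $k\ne l$. Then $B$ is the Laplacian of a network on the labels, and the price $(e_k-e_l)^\top M(e_k-e_l)$ of a label change is an effective resistance. The Potts penalty is resistive, with $B=M$.

Fix a set $S$ of pixel-label pairs, with $Y$ supported on $S$ and $\Lambda$ supported off $S$. A move to $(Y+t\Pi,\ \Lambda-tR)$ preserves these supports and Eq. (3) if

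$$L\Pi+RB=0,\qquad \Pi=0\text{ off }S,\qquad R=0\text{ on }S. \tag{4}$$

For resistive $M$, three observations follow.

- Eq. (4) is the balance equation of a continuous-time Markov chain. From $(r,k)\in S$ the chain keeps its label and jumps to $(s,k)$ at rate $w_{rs}$. From $(r,k)\notin S$ it keeps its pixel and jumps to $(r,l)$ at rate $-B_{kl}$.
- A stationary measure $\Pi+R$ is non-negative. Along it, $Y$ can only rise and $\Lambda$ can only fall.
- The move can be blocked only by a multiplier reaching zero. Hence $S$ never has to shrink.

**Theorem 1.1** *Let $M$ be resistive. For every graph and all costs, there is a continuous piecewise affine path $Y(\eta)$, $\eta\ge0$, such that:*

1. *$Y(\eta)/\eta$ solves Eq. (1) for every $\eta>0$;*
2. *every entry of $Y(\eta)$ is nondecreasing, so the supports are nested;*
3. *there are at most $(n-1)(K-1)$ breakpoints.*

*The whole path can be computed in $O(n^3K^3)$ arithmetic operations, by an algorithm that is strongly polynomial on rational data. If one label has strictly smallest total cost $\sum_rD_{rk}$, the solution is unique for every $\eta>0$.*

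Here *strongly polynomial* means that the number of arithmetic operations and comparisons is polynomial in $n$ and $K$, and that all intermediate numbers have length polynomial in the input length. The entire path costs the same order of operations as one dense Gaussian elimination in $nK$ unknowns.

The hypothesis on $M$ cannot be weakened.

**Theorem 1.2** *Let $M$ be any penalty that is not resistive. For every $\ell\ge2$ there is an instance with $n=4\ell+K$ pixels and maximum degree at most $K+1$ with the following property. The solution is unique for $\eta\in[\frac12,1]$, and on this interval one of its entries switches between zero and positive at least $2^{\ell-2}$ times.*

Thus the worst-case path is either of at most linear length or of exponential length, and the signs of $B$ decide which. In the second case one can still reach any single point of the path without following it.

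**Theorem 1.3** *For rational data and any penalty $M$, Eq. (1) can be solved exactly with a number of arithmetic operations polynomial in $n$ and the encoding length of $M$, independently of $w$, $D$ and $\eta$. All intermediate numbers have polynomial length. In particular, the problem is strongly polynomial for each fixed rational $M$.*

The proofs are in Appendices A, B and C.

## 2. RELATED WORK

Convex quadratic labeling models are treated iteratively in [1, 2, 3]. When the only data are seed pixels, the Potts model reduces to linear systems, because the inequalities hold automatically [4, 5]. With general costs the inequalities become active, and finding the active set is the main difficulty. Nonlinear multigrid is efficient in practice on simplex-constrained problems [6]. For the scalar problem with $x\ge0$, Chen, Peng and Wang [7] obtain high accuracy in nearly linear time. These last two methods return approximations.

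For $K=2$, Eq. (1) is a box-constrained QP with an M-matrix Hessian, and monotone pivoting for such matrices is classical [8, 9]. For $K\ge3$, eliminating one label from the Potts model gives the Hessian $L\otimes(I+\mathbf 1\mathbf 1^\top)$, which has positive off-diagonal entries, and the constraints no longer form a box. Our path algorithm is a parametric principal pivoting method. Pang and Chandrasekaran [10] showed that such methods need only linearly many pivots when a suitable parametric direction is available. What is new here is that the smoothing weight supplies such a direction for any number of labels, and that it does so exactly for resistive penalties.

Resistive penalties correspond to simplices with no obtuse dihedral angle, a correspondence due to Fiedler [11]. Exponentially long paths are known for the Lasso [12] and for support vector machines [13]. Those constructions choose the data geometry freely, whereas Theorem 1.2 must use a graph Laplacian and a prescribed $M$. Its proof borrows the repeated folding used in depth separations for neural networks [14].

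Convex QP is solvable in polynomial time [15], but with an operation count that depends on the lengths of the numbers. Tardos [16] removed the dependence on objective and right-hand side for linear programs. Granot and Skorin-Kapov [17] extended this to strictly convex QP, with a bound that still depends on the Hessian, and hence on the edge weights. Végh [18] removed that dependence for separable quadratic costs on single-commodity flows. We know of no earlier strongly polynomial algorithm for Eq. (1), even for three Potts labels. The proof of Theorem 1.3 combines Végh's idea of restarting from an equality-constrained trial solution, proximity arguments like those of Hochbaum and Shanthikumar [19], and Frank–Tardos rounding [20].

## 3. IMAGE PROCESSING APPLICATIONS

### 3.1. Choosing the Smoothing Weight

For resistive $M$, Theorem 1.1 assigns each pixel-label pair a threshold in $[0,\infty]$. The label is present at that pixel exactly when $\eta$ exceeds the threshold. For $0<\eta<\eta'$, the solutions $X=Y/\eta$ on the path satisfy

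$$X(\eta')\ge(\eta/\eta')\,X(\eta).$$

This has three consequences, on every graph.

- A label absent from a pixel at $\eta'$ can be discarded there for all smaller weights.
- Between $\eta$ and $\eta'$, each pixel's distribution moves by at most $1-\eta/\eta'$ in total variation.
- A label that leads all others at a pixel by a margin $\mu$ at weight $\eta$ still leads for $\eta\le\eta'<(1+\mu)\eta$. Indeed, its entry of $Y$ cannot fall, and no competitor gains more than $\eta'-\eta$.

### 3.2. Choosing the Label Penalty

Taking $B$ to be the Laplacian of a path gives the price $|k-l|$, suitable for ordered labels such as depths. A weighted tree gives any tree metric. A cycle gives $j(K-j)/K$ for labels $j$ steps apart, suitable for orientations. Theorem 1.1 covers all of these.

Effective resistances obey the triangle inequality. Any penalty whose prices violate it therefore falls under Theorem 1.2. An example is $|k-l|^\gamma$ with $1<\gamma<2$ and $K\ge3$.

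### 3.3. Other Weighted Models

Appendix C uses only that the quadratic term is a positively weighted sum of squares of integer linear forms. Its algorithm thus also applies when each label has its own edge weights. It applies as well to the non-negative super-resolution problem of [1] with a separate noise weight on each observation. There the operation count depends only on the encoding length of the rational imaging operators.

## 4. SUMMARY

For resistive penalties, eliminating the simplex multipliers turns each direction of the solution path into a stationary measure of a Markov chain. This gives nested supports, linearly many breakpoints and a cubic exact algorithm. Every other penalty admits exponentially long paths, yet for each fixed rational penalty a single solution can be found in strongly polynomial time.

These are worst-case results in exact arithmetic, and we make no claim of practical speed on large images. The polynomial in Theorem 1.3 has high degree. The graphs in Theorem 1.2 are not image grids, and their weights span an exponential range.

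## A. PROOF OF MONOTONICITY (THEOREM 1.1)

**Lemma A.1** *Let $M$ be resistive. Suppose that $S$ meets every row and contains no full column. Then the solutions of Eq. (4) form a one-dimensional space. It is spanned by a solution with $\Pi,R\ge0$, $\Pi\mathbf 1=\mathbf 1$ and $R\ne0$.*

**Proof** Multiplying Eq. (4) by $\mathbf 1$ gives $L\Pi\mathbf 1=0$. By connectivity, $\Pi\mathbf 1=\gamma\mathbf 1$ for a scalar $\gamma$.

Suppose that $\gamma=0$. Then $\Pi MB=\Pi$. Since $\Pi$ and $R$ have disjoint supports,

$$0=\langle(L\Pi+RB)M,\Pi\rangle=\operatorname{tr}(\Pi^\top L\Pi M)+\langle R,\Pi\rangle=\operatorname{tr}(\Pi^\top L\Pi M).$$

Hence all rows of $\Pi$ are equal. Each column contains a zero, so $\Pi=0$. Now $RB=0$, so each row of $R$ is constant. Each row contains a zero, so $R=0$. A solution is therefore determined by $\gamma$.

The finite Markov chain of Section 1 has a stationary distribution. Let $\Pi$ and $R$ be its restrictions to $S$ and to the complement of $S$. Outflow minus inflow at $(r,k)$ equals $(L\Pi+RB)_{rk}$, so this is a nonzero, non-negative solution. Its $\gamma$ is positive, and we rescale to $\gamma=1$. If $R$ were zero, then $L\Pi=0$ would make every column of $\Pi$ constant, hence zero. ∎

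**The algorithm.** Start with $\eta=0$, $Y=0$ and $\Lambda_{rk}=D_{rk}-\min_lD_{rl}$. Let $S$ contain one cheapest label at each pixel. While $S$ contains no full column, do the following.

1. Compute $(\Pi,R)$ from Lemma A.1.
2. Let $t=\min\{\Lambda_{rk}/R_{rk}:R_{rk}>0\}$, which may be zero.
3. Move linearly from $(\eta,Y,\Lambda)$ to $(\eta+t,\ Y+t\Pi,\ \Lambda-tR)$.
4. Add to $S$ one pair attaining the minimum.

Once $S$ contains a full column $k$, finish with the ray $(\eta+t,\ Y+t\mathbf 1e_k^\top,\ \Lambda)$, $t\ge0$.

**Correctness.** Initially Eqs. (2)–(3) hold, $Y$ vanishes off $S$, and $\Lambda$ vanishes on $S$. Every step preserves these properties, as does the final ray. By convexity, every point visited with $\eta>0$ gives an optimal solution. The entries of $Y$ never decrease.

At the start of iteration $j$ we have $|S|=n+j-1$. No column is full, so $|S|\le(n-1)K$. Thus $j\le(n-1)(K-1)$.

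**Cost.** Let $G_S$ be the $nK\times nK$ matrix of the map $\Pi+R\mapsto L\Pi+RB$. Its columns sum to zero, and by Lemma A.1 its kernel is spanned by a probability vector $\pi$.

The matrix $G_S+\mathbf 1\mathbf 1^\top$ is invertible. Indeed, summing the equations shows that a null vector has sum zero. It then lies in $\ker G_S$, and so vanishes. Moreover $\pi=(G_S+\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1$. Each iteration changes one column of $G_S$. After one initial inversion, the Sherman–Morrison formula therefore gives each iteration a cost of $O(n^2K^2)$.

On rational data these inverses, and hence all directions, have polynomial length. If the pair $u_j$ is added in iteration $j$, the step lengths satisfy $\sum_{i\le j}t_iR^{(i)}_{u_j}=\Lambda^{(0)}_{u_j}$. This is a nonsingular triangular system with coefficients of polynomial length. So the $t_i$ and all iterates have polynomial length.

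**Uniqueness.** The difference of two minimizers has zero quadratic energy, so it equals $\mathbf 1u^\top$ with $u^\top\mathbf 1=0$. If $u\ne0$, then $u$ has two nonzero entries. Each of the two corresponding labels is positive at every pixel in one of the minimizers.

Summing the stationarity condition over pixels gives $\sum_rD_{rk}=\sum_r\lambda_r+\sum_r\Lambda_{rk}$. A label that is positive everywhere thus has smallest total cost. Non-uniqueness therefore forces a tie for the smallest total cost. ∎

## B. PROOF OF THE EXPONENTIAL LOWER BOUND (THEOREM 1.2)

We work with $Y=\eta X$, which minimizes $\frac12\operatorname{tr}(Y^\top LYM)+\langle D,Y\rangle$ over non-negative matrices with row sums $\eta$. Throughout, $\eta\in[\frac12,1]$.

**Two directions.** Relabel so that $B_{12}>0$. This forces $K\ge3$, and so $B_{11}B_{22}-B_{12}^2>0$. Give $\mathbf 1^\perp$ the inner product $(u,v)=u^\top Mv$, for which $(Be_k,u)=u_k$. Let $p$ and $q$ be the unit vectors in the directions

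$$B_{22}Be_1-B_{12}Be_2\qquad\text{and}\qquad B_{11}Be_2-B_{12}Be_1.$$

Then $p_1>0=p_2$ and $q_2>0=q_1$. Also $(p,q)$ is a positive multiple of $-B_{12}p_1$, so $(p,q)=-c$ with $0<c<1$. Both vectors are orthogonal to $W=\{u\in\mathbf 1^\perp:u_1=u_2=0\}$.

Let $z$ be the uniform distribution on labels $3,\dots,K$. Choose $\alpha>0$ so that $z+tp\ge0$ and $z+tq\ge0$ for $0\le t\le4\alpha$. Set

$$H_i=\alpha\Big(\frac{c}{2(1+c)}\Big)^i,\qquad m_i=\frac{H_i}{1+c},\qquad \varepsilon=\frac{H_\ell}{4\ell\alpha}.$$

**The instance.** There are $K$ seed pixels, and pixels $(i,e,f)$ for $1\le i\le\ell$ and $e,f\in\{p,q\}$. We call $i$ the layer and $e$ the type.

- Join $(1,e,f)$ to seed $k$ with weight $\varepsilon(z+\alpha f)_k$, omitting zero weights.
- For $i\ge2$, join $(i,e,f)$ with weight $\varepsilon^i/2$ to each of the two pixels of type $f$ in layer $i-1$.
- Give $(i,e,f)$ the cost vector $\varepsilon^im_{i-1}\,(e,f)\,Me$, and give the seeds cost zero.
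- Forbid label 2 at pixels of type $p$, label 1 at pixels of type $q$, and all labels except $k$ at seed $k$.

To forbid a label, add a large constant to its cost. The gradient of the remaining objective is uniformly bounded on the feasible sets with $\eta\le1$. A large enough constant thus forces every forbidden entry to zero in every minimizer.

The graph is connected and has maximum degree at most $K+1$. Seed $k$ is fixed at $\eta e_k$, so the minimizer is unique.

**Reduction to scalars.** The row of a pixel $r$ of type $e$ can be written as $\eta z+t_re+v_r$, with $t_r\ge0$ and $v_r\in W$. Up to an additive constant, the seed edges of $(1,e,f)$ act as one edge of weight $\varepsilon$ to the fixed vector $\eta z+\eta\alpha f$.

Temporarily drop the non-negativity constraints on labels $3,\dots,K$. By orthogonality the objective separates in $t$ and $v$, and $v=0$ is optimal. Let $h_i^f$ be the mean of $t$ over the two pixels of type $f$ in layer $i$, and let $h_0^f=\alpha\eta$. Dividing the KKT condition of $r=(i,e,f)$ by $\varepsilon^i$ gives

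$$t_r=\big[(e,f)\,(h_{i-1}^f-m_{i-1})+\xi_r\big]_+,\qquad|\xi_r|\le2\varepsilon\|t\|_\infty. \tag{5}$$

The term $\xi_r$ comes from the edges to layer $i+1$, whose total weight is at most $\varepsilon^{i+1}$.

Let $\bar t$ solve the recursion (5) with $\xi=0$. Its means do not depend on the type, and they satisfy

$$\bar h_0=\alpha\eta,\qquad \bar h_{i+1}=\tfrac12[\bar h_i-m_i]_++\tfrac c2[m_i-\bar h_i]_+. \tag{6}$$

This map sends each of $[0,m_i]$ and $[m_i,H_i]$ affinely onto $[0,H_{i+1}]$. In particular, $\|\bar t\|_\infty\le2H_1\le\alpha$.

Each layer of the recursion is nonexpansive in the maximum norm. Hence the bracketed quantities for $t$ and $\bar t$ differ by at most $2\varepsilon\ell\|t\|_\infty\le\frac12\|t\|_\infty$. It follows that $\|t\|_\infty\le2\alpha$. By the choice of $\alpha$, the dropped constraints hold, so $t$ describes the true minimizer. It also follows that the bracketed quantities differ by at most $4\varepsilon\ell\alpha=H_\ell$.

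**Counting switches.** As $\eta$ runs from $1/(1+c)$ to $1$, the mean $\bar h_1$ sweeps $[0,H_1]$ once. By Eq. (6), $\bar h_{\ell-1}$ sweeps $[0,H_{\ell-1}]$ back and forth $2^{\ell-2}$ times.

At the ends of these sweeps, the unperturbed bracket of $r=(\ell,p,p)$ alternates between $-2H_\ell/c$ and $2H_\ell$. An error of at most $H_\ell$ changes neither sign. So $Y_{r1}=t_rp_1$ is alternately zero and positive. ∎

## C. PROOF OF STRONG POLYNOMIALITY (THEOREM 1.3)

Symmetric Gaussian elimination writes $M=\sum_j\mu_jv_jv_j^\top$, with rational $\mu_j>0$ and integer vectors $v_j$ of polynomial length. After each equality is written as two inequalities, Eq. (1) takes the form

$$\min_{x\in\mathbb R^N}\ \Phi(x)=\tfrac12\sum_{i\in E}w_i(a_i\cdot x)^2+d\cdot x\quad s.t.\quad \sigma_j(x):=a_j\cdot x-b_j\ge0,\ \ j\in U. \tag{7}$$

Here $w_i>0$, and the vectors $a_i,a_j$ are integral and depend only on $M$ and the edge set.

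We solve any rational problem (7) whose minimum is attained. Call a computation *efficient* if its operation count is polynomial in the encoding length of the vectors $a_i,a_j$, and its numbers have length polynomial in that of the whole input. Besides Gaussian elimination, we use three published results.

- **[16]** A rational linear program can be solved with a number of operations polynomial in the encoding length of its constraint matrix, whatever its objective and right-hand side.
- **[20]** Given $p\in\mathbb Q^k$ and a positive integer $H$, one can find $\tilde p\in\mathbb Z^k$ with $\operatorname{sign}(\tilde p\cdot v)=\operatorname{sign}(p\cdot v)$ for all $v\in\mathbb Z^k$ with $\|v\|_1<H$. The length of $\tilde p$ and the operation count are polynomial in $k$ and $\log H$.
- **[15]** A rational convex QP can be solved exactly in time polynomial in its encoding length.

All three keep intermediate numbers of polynomial length.

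**Conformal decompositions.** Let $\mathcal A$ consist of all the $a_i,a_j$ and the unit vectors. Let $\mathcal C$ consist of the primitive integer vectors, of both signs, that span one-dimensional intersections of hyperplanes $a^\perp$ with $a\in\mathcal A$. Cramer's rule and Hadamard's inequality give a computable integer $\Delta$, of length polynomial in that of $\mathcal A$, with

$$\Delta\ge N,\ |E|,\ \|a\|_1,\ |a\cdot c|\qquad(a\in\mathcal A,\ c\in\mathcal C).$$

The hyperplanes divide $\mathbb R^N$ into pointed cones. Apply Carathéodory's theorem in the smallest closed cone containing a given vector $y$. This gives $y=\sum_l\alpha_lc_l$ with at most $N$ terms, $\alpha_l>0$ and $c_l\in\mathcal C$, where each nonzero $a\cdot c_l$ has the sign of $a\cdot y$. Note that if all $\alpha_l\le t$, then $\|y\|_\infty\le\Delta^2t$.

Decompose $x'-x$ in this way, and let $u=\sum_l\beta_lc_l$ with $0\le\beta_l\le\alpha_l$. Then

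$$\Phi(x+u)+\Phi(x'-u)\le\Phi(x)+\Phi(x'), \tag{8}$$

because the right side minus the left is $\sum_iw_i(a_i\cdot u)(a_i\cdot(x'-x-u))\ge0$. If $x$ and $x'$ are feasible, so are $x+u$ and $x'-u$. Also $\|x'-x-u\|_1=\|x'-x\|_1-\|u\|_1$.

Let $\rho(x)$ be the maximum-norm distance from $x$ to the set of minimizers. For $t>0$, call a feasible $x$ *$t$-stable* if no $c\in\mathcal C$ makes $x+tc$ feasible with $\Phi(x+tc)<\Phi(x)$.

**Lemma C.1** *If $x$ is $t$-stable, then $\rho(x)\le\Delta^2t$. If $x$ is feasible and not $t$-stable, then $t\le2\Delta\rho(x)$. Both statements remain true if coordinate bounds are added to Eq. (7).*

**Proof** Let $x^*$ be a minimizer nearest to $x$ in the 1-norm, and decompose $x^*-x$. Suppose that some $\alpha_l\ge t$. Then $x^*-tc_l$ is feasible and nearer to $x$, so it is not optimal. Eq. (8) gives $\Phi(x+tc_l)<\Phi(x)$, and $x$ is not $t$-stable. This proves the first statement.

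For the second, let $x+tc$ be feasible and improving. Since $\Phi$ is quadratic, $\nabla\Phi(x+\frac t2c)\cdot c<0$. Suppose that a minimizer $x^*$ satisfies $\|x^*-x\|_\infty<t/(2\Delta)$. As $a_i\cdot c$ is an integer,

$$(a_i\cdot c)\,\big(a_i\cdot(x^*-x)\big)\le\tfrac t2|a_i\cdot c|\le\tfrac t2(a_i\cdot c)^2.$$

Summing with weights $w_i$ yields $\nabla\Phi(x^*)\cdot c<0$. Every constraint with $a_j\cdot c<0$ has slack at least $t$ at $x$, and so has positive slack at $x^*$. Thus $c$ is a feasible descent direction at $x^*$, a contradiction.

Coordinate bounds change nothing, because $\mathcal A$ contains the unit vectors. ∎

**Lemma C.2** *Given a feasible $x$, one can efficiently compute $T$ with $\rho(x)\le T\le4\Delta^8\rho(x)$.*

**Proof** Put $g=\nabla\Phi(x)$. For each $\omega\in\{0\}\cup\{w_i\}$ and $s\in\{\sigma_j(x)\}\cup\{\infty\}$, use [16] to compute

$$v(\omega,s)=\max\{-g\cdot u:\ \|u\|_\infty\le1,\ \ a_i\cdot u=0\text{ if }w_i>\omega,\ \ a_j\cdot u\ge0\text{ if }\sigma_j(x)<s\}.$$

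Let $\theta=\max_{\omega,s}\min\{v(\omega,s)/\omega,\ s\}$, with $0/0=0$ and $v/0=\infty$ for $v>0$.

Suppose that $x+tc$ is feasible and improving. Take $\omega=\max\{w_i:a_i\cdot c\ne0\}$ and $s=\min\{\sigma_j(x):a_j\cdot c<0\}$, with values $0$ and $\infty$ respectively for empty sets. Integrality gives $s\ge t$ and $-g\cdot c>t\omega/2$. Testing $u=c/\Delta$ shows that $\theta\ge t/(2\Delta)$. So $x$ is $t$-stable for every $t>2\Delta\theta$, and Lemma C.1 gives $\rho(x)\le2\Delta^3\theta$.

Conversely, suppose that $\theta>0$. Take a pair $(\omega,s)$ attaining it, write $v=v(\omega,s)>0$, and decompose an optimal $u$. Since $\sum_l\alpha_l\le\|u\|_1\le\Delta$, some term $c$ has $-g\cdot c\ge v/\Delta$. This $c$ satisfies the same homogeneous constraints as $u$. For every finite $t$ with $0<t\le\theta/\Delta^4$, the point $x+tc$ is feasible, and

$$\Phi(x+tc)-\Phi(x)\le-\frac{tv}\Delta+\frac{t^2}2\,\omega\Delta^3<0.$$

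Lemma C.1 gives $\theta\le2\Delta^5\rho(x)$. Take $T=2\Delta^3\theta$. ∎

**Lemma C.3** *Let $G=64\Delta^{13}$. Given a feasible $x$ and $T>0$ with $T\ge\rho(x)$, one can efficiently compute $x'$ with $\rho(x')\le2\Delta^2T/G$.*

**Proof** Put $h=T/G$ and $g=\nabla\Phi(x)$. Then

$$\Psi(z):=\Phi(x+hz)-\Phi(x)=hg\cdot z+\sum_i\tfrac12h^2w_i(a_i\cdot z)^2.$$

Let $P$ be the polytope

$$\|z\|_\infty\le G,\qquad a_j\cdot z\ge-\big\lfloor\min\{\sigma_j(x)/h,\ \Delta G\}\big\rfloor\quad(j\in U).$$

Each floor takes $O(\log\Delta G)$ comparisons by bisection. The integer points of $P$ are exactly the integer $z$ with $\|z\|_\infty\le G$ for which $x+hz$ is feasible. They include $0$.

Apply [20] to the coefficient vector $(hg,\frac12h^2w)$, with $H=4\Delta^3G^2$. Let $\tilde\Psi$ be the quadratic with the new coefficients. Its weights are still positive. The difference of $\Psi$ at two integer points of $P$ is an integer combination of the coefficients, with multipliers of 1-norm less than $H$. So $\Psi$ and $\tilde\Psi$ have the same minimizers over $P\cap\mathbb Z^N$.

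The lengths of $P$ and $\tilde\Psi$ are polynomial in that of the vectors $a_i,a_j$. By [15] we can efficiently find a continuous minimizer $\tilde z$ of $\tilde\Psi$ over $P$. Output $x'=x+h\tilde z$.

For the analysis, let $z^*$ be an integer minimizer nearest to $\tilde z$ in the 1-norm, and decompose $\tilde z-z^*$. If some $\alpha_l\ge1$, Eq. (8) for $\tilde\Psi$ would make $z^*+c_l$ a nearer integer minimizer. Hence $\|\tilde z-z^*\|_\infty\le\Delta^2$.

The point $x+hz^*$ is $h$-stable for Eq. (7) restricted to the box of radius $T$ about $x$. By Lemma C.1 it lies within $\Delta^2h$ of a minimizer of that restricted problem. Since $T\ge\rho(x)$, this is also a minimizer of Eq. (7). ∎

**Lemma C.4** *One can efficiently compute a feasible $x$ such that every minimizer $x^*$ satisfies $\rho(x)\le2\Delta^2\delta(x^*)$. Here $\delta(x^*)=\max_{j\in U}\sigma_j(x^*)$, and $\delta=0$ if $U$ is empty.*

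**Proof** Let $J\subseteq U$ index a basis of the span of the constraint normals. Compute by Gaussian elimination a minimizer $x^0$ of $\Phi$ subject only to $\sigma_j=0$ for $j\in J$. It exists because the convex quadratic $\Phi$ is bounded below on the parallel affine space through a feasible point, and hence on every translate of that space.

Decompose $x^*-x^0=u+u'$, where $u$ collects the terms orthogonal to all $a_j$ with $j\in J$. Every other term satisfies $\alpha_l\le\sigma_j(x^*)$ for some $j\in J$. Thus $\|u'\|_\infty\le\Delta^2\delta(x^*)$.

We have $\Phi(x^0+u)\ge\Phi(x^0)$, and $x^*-u$ has the same slacks as $x^*$. By Eq. (8), the point $x^*-u=x^0+u'$ is a minimizer. So $\rho(x^0)\le\Delta^2\delta(x^*)$.

Finally, use [16] to find a feasible $x$ nearest to $x^0$ in the maximum norm. Then $\rho(x)\le2\rho(x^0)$. ∎

**The algorithm.** Compute $x$ by Lemma C.4 and $T$ by Lemma C.2. If $T=0$, then $x$ is optimal and we stop.

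Otherwise compute $x'$ by Lemma C.3, and let $x^*$ be a minimizer nearest to $x'$. Lemmas C.2 and C.4 give $\delta(x^*)\ge T/(8\Delta^{10})>0$. For every $j\in U$,

$$|\sigma_j(x')-\sigma_j(x^*)|\le\frac{2\Delta^3T}G=\frac T{32\Delta^{10}}\le\frac{\delta(x^*)}4.$$

A constraint with largest slack at $x'$ therefore has positive slack at $x^*$. Delete it from $U$. By convexity $x^*$ remains optimal, so the optimal value is unchanged and still attained. Repeat with the smaller set $U$.

The loop stops after at most $|U|$ deletions. Each round starts afresh from the input data and a subset of the constraints, so the lengths of numbers do not accumulate.

The final point $x$ minimizes a relaxation with the original optimal value. All minimizers of this relaxation, including those of the original problem, share the values $a_i\cdot x$ for $i\in E$, by strict convexity in those values. Use [16] once more to minimize $d\cdot y$ over the original constraints together with $a_i\cdot y=a_i\cdot x$ for $i\in E$. The result is an exact solution of Eq. (7). ∎

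## D. REFERENCES

[1] M. Brand and D. Chen, "Parallel quadratic programming for image processing," in *Proc. IEEE ICIP*, 2011.

[2] M. Rivera, O. Dalmau, and J. Tago, "Image segmentation by convex quadratic programming," in *Proc. ICPR*, 2008.

[3] X. Xiao and D. Chen, "Multiplicative iteration for nonnegative quadratic programming," arXiv:1406.1008, 2014.

[4] L. Grady, "Random walks for image segmentation," *IEEE Trans. PAMI*, vol. 28, 2006.

[5] S. H. Kang, B. Shafei, and G. Steidl, "Supervised and transductive multi-class segmentation using p-Laplacians and RKHS methods," *J. Visual Communication and Image Representation*, vol. 25, 2014.

[6] C. Gräser, M. Kahnt, and R. Kornhuber, "Numerical approximation of multi-phase Penrose-Fife systems," arXiv:1605.03881, 2016.

[7] L. Chen, R. Peng, and D. Wang, "$\ell_2$-norm flow diffusion in near-linear time," arXiv:2105.14629, 2021.

[8] R. Chandrasekaran, "A special case of the complementary pivot problem," *Opsearch*, vol. 7, 1970.

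[9] R. W. Cottle, "Monotone solutions of the parametric linear complementarity problem," *Math. Programming*, vol. 3, 1972.

[10] J.-S. Pang and R. Chandrasekaran, "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm," *Math. Programming Study*, vol. 25, 1985.

[11] M. Fiedler, *Matrices and Graphs in Geometry*, Cambridge University Press, 2011.

[12] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[13] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Computational Geometry*, vol. 3, 2012.

[14] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

[15] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "Polynomial solvability of convex quadratic programming," *Soviet Math. Doklady*, vol. 20, 1979.

[16] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research*, vol. 34, 1986.

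[17] F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm," *Math. Programming*, vol. 46, 1990.

[18] L. A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM J. Computing*, vol. 45, 2016.

[19] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, vol. 37, 1990.

[20] A. Frank and É. Tardos, "An application of simultaneous diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.
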